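\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The inclusion test for an intersection of hyper-disks\\ from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costandin, Gavrea and Costandin showed that the minimizer of an explicit convex function decides whether an intersection of equal hyper-disks lies in the interior of another hyper-disk whose center is far enough away. We prove their theorem in a few lines, by one application of the triangle inequality. The same proof works for every norm. It also works with no condition on the center when the tested hyper-disk has the larger radius.
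\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Costandin, Gavrea and Costandin \cite[Theorem 2.9]{CGC}, which locates the minimizer of a function $G$ built from the given hyper-disks. The original proof is local. It determines which branch of $G$ is active along a short segment, differentiates that branch, and finds the sign of the derivative. These steps rest on four auxiliary results \cite[Lemmas 2.5--2.8]{CGC}. We keep the opening sign observation of that proof and its direction of motion, away from the center of the tested hyper-disk. However, we move all the way to the bounding sphere in one step and estimate the effect by the triangle inequality. This removes the four lemmas and the differentiation, and makes no use of convexity or of the inner product.

The closest other work is by Runge \cite[Lemma 2.1 and Theorem 3.1]{Runge}. He replaces the hyper-disks by half-spaces bounded by radical hyperplanes, and follows a ray from the center to show that, under a condition on the radii, the resulting polyhedron is empty or unbounded. Xia, Yang and Wang \cite[Theorem 5]{XYW} prove that the semidefinite relaxation for the farthest point of an intersection of hyper-disks is exact when the given point is outside the convex hull of the centers. Later work of Costandin, summarized in \cite[Section 1]{Cos}, treats that case through polyhedral level sets. All of these arguments, like the one in \cite{CGC}, rely on the fact that a difference of two squared Euclidean distances is affine. Ours does not. We know of no earlier proof of the localization theorem other than the original one.

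We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^n$ and $\overline{B}(u,\rho)$ for the closed ball (hyper-disk) with center $u$ and radius $\rho$. The distance from a point $u$ to a set $A$ is $d(u,A)$. As in \cite{CGC}, we put $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$, so that $a^-\le 0$.

\subsection{Sets and functions of interest}

Fix $c,c^1,\dots,c^m\in\mathbb{R}^n$ and $R,r>0$. The sets to be compared are
\[
\mathcal{C}_1=\bigcap_{k=1}^m\overline{B}(c^k,R),\qquad \mathcal{C}_0=\overline{B}(c,r).
\]
They are described by the functions
\[
f_k(x)=\|x-c^k\|^2-R^2,\qquad f(x)=\|x-c\|^2-r^2 .
\]
The test function of \cite{CGC} is
\[
G(x)=\max_{1\le k\le m}G_k(x),\qquad
G_k(x)=f_k(x)-f^-(x)+\sum_{i\ne k}f_i^+(x).
\]
Since $G$ is continuous and $G\ge f_1$, it attains its minimum on $\mathbb{R}^n$. Throughout, $x^\star$ denotes an arbitrary global minimizer of $G$.

\section{Main results}

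We first prove the theorem as stated in \cite{CGC}, and then record what else the same proof gives.

\subsection{Proof of the inclusion test}

Two properties of $G$ can be read off from its definition:
\begin{align}
&G\ge f_k \quad\text{and}\quad G\ge f_k-f && \text{on } \mathbb{R}^n,\text{ for every } k, \label{eq:lower}\\
&G=\max_k f_k\le 0 && \text{on } \mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0). \label{eq:exact}
\end{align}
Indeed, \eqref{eq:lower} holds because $f_i^+\ge0$ and $-f^-=\max\{0,-f\}$. Property \eqref{eq:exact} holds because $f^-$ and all the $f_i^+$ vanish on that set.

\begin{theorem}[{\cite[Theorem 2.9]{CGC}}]\label{thm:main}
If $d(c,\mathcal{C}_1)>R$, then
\begin{equation}\label{eq:test}
\mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0)\neq\emptyset
\iff
x^\star\in\mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0).
\end{equation}
\end{theorem}

\begin{proof}
Only the forward implication needs proof. If the set is non-empty, then $G(x^\star)\le0$ by \eqref{eq:exact}, so $x^\star\in\mathcal{C}_1$ by \eqref{eq:lower}. Put $\rho_k=\|x^\star-c^k\|$ and $s=\|x^\star-c\|$. Then $\rho_k\le R<s$ for every $k$.

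Suppose that $x^\star\in\mathrm{int}(\mathcal{C}_0)$, that is, $\delta=r-s>0$. The point $z=x^\star+\delta\,(x^\star-c)/s$ satisfies $\|z-c\|=r$ and $\|z-x^\star\|=\delta$. By the triangle inequality and $\rho_k<s$,
\begin{equation}\label{eq:key}
f_k(z)-f_k(x^\star)\;\le\;(\rho_k+\delta)^2-\rho_k^2\;<\;(s+\delta)^2-s^2\;=\;-f(x^\star).
\end{equation}
With \eqref{eq:lower}, this gives $f_k(z)<G(x^\star)\le0$ for every $k$. Hence $z\in\mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0)$, and \eqref{eq:exact} gives $G(z)<G(x^\star)$, a contradiction.
\end{proof}

\subsection{Other hypotheses and other norms}

\begin{corollary}\label{cor:general}
Let $\|\cdot\|$ be any norm on $\mathbb{R}^n$, and use it to define all the sets, functions and distances above. If $d(c,\mathcal{C}_1)>R$ or $r>R$, then \eqref{eq:test} holds.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:main} uses only the axioms of a norm. It uses the hypothesis $d(c,\mathcal{C}_1)>R$ only to obtain $\rho_k<s$. If $r>R$, the same inequality follows from \eqref{eq:lower}, since
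\[
0\ge G(x^\star)\ge f_k(x^\star)-f(x^\star)=\rho_k^2-s^2+r^2-R^2>\rho_k^2-s^2. \qedhere
\]
\end{proof}

\begin{remark}
The condition $r>R$ cannot be weakened to $r\ge R$. For $m=1$, $c^1=c$ and $r=R$ we have $G=f^+$. The center $c$ is then a minimizer, although $\mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0)$ is a whole sphere. In the Euclidean setting, $r>R$ is a special case of the condition $R^2<r^2+\|c-c^k\|^2$ under which Runge \cite[Theorem 3.1]{Runge} reduces the inclusion problem to a convex program.
\end{remark}

\begin{remark}\label{rem:witness}
The test does not require an exact minimizer. After the inequality $G(x^\star)\le0$, minimality is used only for the final contradiction. So, under either hypothesis of Corollary \ref{cor:general}, every point $x$ with $G(x)\le0$ yields a point of $\mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0)$. This point is $x$ itself if $\|x-c\|\ge r$, and $c+r(x-c)/\|x-c\|$ otherwise. Together with \eqref{eq:exact}, this shows that the set is non-empty exactly when $\min G\le0$.
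\end{remark}

\section{An application}

We return to the Euclidean norm. Here $G$ is convex, as observed in \cite{CGC}, because $f_k-f^-=\max\{f_k,f_k-f\}$ and $f_k-f$ is affine. Assume $\mathcal{C}_1\ne\emptyset$ and let
\[
V=\max_{x\in\mathcal{C}_1}\|x-c\|.
\]
The bisection scheme of \cite{CGC} for computing $V$ can now be run without first checking that $c$ is far from $\mathcal{C}_1$.

\begin{corollary}
For any $c$ and any $0<\epsilon<\|c^1-c\|$, the number $\max\{V,R\}$ is determined to within $\epsilon$ by $\lceil\log_2(\|c^1-c\|/\epsilon)\rceil$ tests of the form ``$\min G\le0$''.
\end{corollary}

\begin{proof}
Since $\mathcal{C}_1\subseteq\overline{B}(c^1,R)$, the number lies in $[R,\,R+\|c^1-c\|]$. Bisect this interval. Every midpoint $r$ exceeds $R$, so Remark \ref{rem:witness} gives
\[
\max\{V,R\}\ge r\iff \mathcal{C}_1\setminus\mathrm{int}(\mathcal{C}_0)\ne\emptyset\iff\min G\le0 .
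\]
Each test therefore halves the interval.
\end{proof}

\begin{remark}
This does not enlarge the class of instances known to be tractable. If $V>R$ and $x\in\mathcal{C}_1$ is farthest from $c$, then $\overline{B}(x,R)$ contains every $c^k$ but not $c$. Thus $c$ lies outside the convex hull of the centers, which is the case treated in \cite{XYW,Cos}.
\end{remark}

\section{Conclusion and future work}

The localization theorem comes down to \eqref{eq:key}: adding the same length to two distances increases the square of the larger one by more. The Euclidean structure is needed only to make $G$ convex, and for other norms convexity can fail. For example, with the maximum norm on $\mathbb{R}^2$, $m=1$, $c=0$, $c^1=(1,0)$ and $r=2$, one finds $G(0,t)=5-R^2-t^2$ for $|t|\le1$. It would be useful to know for which other norms $G$ can still be minimized efficiently.

\end{document}
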